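# Combining Multi-class Classifiers Whose Errors Have Unknown Dependence: Sharp Bounds on the Number of Classifiers and on the Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Running Title:** Ensemble methods under unknown dependence

**Keywords:** ensemble methods, multivariate linear models, class posterior probability estimates, correlated errors, sample complexity

**Mathematics Subject Classification:** 68T10, 62H30, 62C20

## Abstract

Suppose that we know the confusion matrix of each of $N$ classifiers with finitely many outputs, but nothing about the dependence between their errors. With two categories, the lowest error probability that can be guaranteed is known to be reached with a single classifier. In this article, we determine what the best guarantee costs with $Q$ categories, in the worst case over the confusion matrices.

For the error probability (with randomized decisions) and for the quadratic loss, coming within a fixed $\varepsilon\in(0,1)$ of the best guarantee takes $\Theta(Q^{\lceil 1/\varepsilon\rceil})$ classifiers. A linear model followed by a projection onto the simplex achieves this bound. Reaching the optimal error probability takes exactly $2^Q-Q-1$ classifiers. For the cross-entropy, keeping $n$ classifiers, with $Q^2\leqslant n\leqslant e^Q$, costs $\ln(Q/\ln n)$ up to an additive constant.

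When the matrices must be estimated and the classifiers have at most $L$ outputs, the sample complexity for the first two losses is $\Theta(Q^{\lceil 1/\varepsilon\rceil}(L+\ln N))$, provided that $1/\varepsilon$ is not an integer, $Q$ and $L$ are large enough, and $N\geqslant Q^{\lceil 1/\varepsilon\rceil+1}$.

## 1 Introduction

The benefit of combining classifiers depends on the way their errors overlap. Guermeur [11] proposed to combine multi-class support vector machines (M-SVMs) with linear ensemble methods (LEMs), which are multivariate linear models constrained to take their values in the probability simplex. He bounded their capacity and named the correlation of the errors as one of the factors governing their performance. He also recorded two difficulties. Training with the quadratic loss or the cross-entropy does not guarantee a better recognition rate, and training with the $\ell_1$ loss merely selects one classifier.

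This raises a basic question. What can a combination guarantee from the individual performance of the classifiers, whatever the dependence between their errors, and at what price? The question arises when the classifiers have been assessed on different data sets, or when their dependence may change after training.

With two categories, the situation is well understood. The range of the accuracy of the majority vote is computed in [12]. De Oliveira, Ishii, and Lin [7] proved that with two states and two actions, an optimal robust rule uses a single source of information. Related conclusions appear in [1, 16], while [2] shows that unlabelled data, which reveal part of the dependence, can help. For general finite decision problems, [7] also bounds the number of sources needed in terms of the decision problem alone. We know of no matching lower bound for $Q$-category classification, and of no study of the approximate problem or of its sample complexity.

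We address these questions for the three losses of [11]. Our main result concerns the error probability and the quadratic loss. For every integer $t\geqslant2$, some $Q^t$ classifiers achieve the best guarantee up to the factor $t/(t-1)$. In the worst case, this factor cannot be improved with $o(Q^{t+1})$ classifiers, even if each of them is very accurate. We further obtain the exact number of classifiers needed for the optimal error probability, and we show that a bounded excess cross-entropy can require exponentially many. For the first two losses, we give matching bounds on the sample complexity in the range stated in Theorem 6, and a lower bound on the running time under the Gap Exponential Time Hypothesis (Gap-ETH).

Several tools are borrowed. That minimax rules under linear constraints are linear models followed by a link is classical [8, 10, 14]. Discretizing posteriors by sampling is Maurey's method [17], used for signalling problems in [5]. We also use sensitivity sampling [13] and an embedding of graphs into Cayley graphs in the manner of [6].

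Section 2 defines the problem and the combiners. Section 3 states the bounds on the number of classifiers and on the sample size. Section 4 deals with computation, and Section 5 concludes. All proofs are in the appendix.

## 2 Combination under unknown dependence

### 2.1 Theoretical framework

The category $Y$ takes its values in $[\![1,Q]\!]$, with $Q\geqslant2$. For $j\in[\![1,N]\!]$, classifier $j$ produces an output $Z_j$ in a finite set $\mathcal Z_j$. This can be a category, a rejection, or a quantized vector of scores. Its confusion matrix is
$$A_j(k,z)=P(Y=k,Z_j=z).$$
A *panel* is a family $A=(A_j)_{1\leqslant j\leqslant N}$ of such matrices with the same row sums. A *coupling* of $A$ is a distribution of $(Y,Z)=(Y,Z_1,\dots,Z_N)$ under which each pair $(Y,Z_j)$ has distribution $A_j$.

Let $U_Q$ be the probability simplex of $\mathbb R^Q$ and $e_1,\dots,e_Q$ its vertices. Let $u_S$ be the uniform distribution on a set $S$ of categories. A *combiner* is any function $g$ from $\prod_j\mathcal Z_j$ into $U_Q$. Its *size* is the number of classifiers on which it depends. Up to constant factors, our losses are those of [11]:
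$$\ell_{\rm Err}(k,u)=1-u_k,\qquad \ell_{\rm Quad}(k,u)=\|e_k-u\|_2^2,\qquad \ell_{\rm CE}(k,u)=-\ln u_k .$$
The first is half the $\ell_1$ loss. It is also the error probability of a decision drawn from $u$.

**Definition 1 (Robust risk)** *The robust risk $R(g)$ of a combiner $g$ is the supremum of $\mathbb E\,\ell(Y,g(Z))$ over the couplings of $A$. Its infimum over all combiners is $R^*$, and its infimum over the combiners of size at most $n$ is $R_n^*$.*

**Definition 2 (Number of classifiers needed)** *The number $n(Q,\varepsilon)$ is the least $n$ such that $R_n^*\leqslant R^*+\varepsilon$ for every $Q$-category panel. The number $n_L(Q,\varepsilon)$ is defined likewise for the panels whose classifiers have at most $L$ outputs.*

For $p\in U_Q$, let $H(p)=\min_{u\in U_Q}\sum_kp_k\ell(k,u)$. For the three losses, $H(p)$ is respectively $1-\max_kp_k$, $1-\|p\|_2^2$, and the Shannon entropy. We write $h_r=H(u_S)$ when $|S|=r$. Thus $h_r=1-1/r$ for the first two losses and $h_r=\ln r$ for the third. The first two losses lie in $[0,2]$, and for them the constant uniform combiner shows that $R^*\leqslant1$.

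### 2.2 Class of functions and learning problem

For $W\in\mathbb R^Q$, define the *link* $\Lambda(W)\in U_Q$ as follows:

- for $\ell_{\rm Err}$, it is the Euclidean projection of $-W$ onto $U_Q$;
- for $\ell_{\rm Quad}$, it is the Euclidean projection of $-W/2$ onto $U_Q$;
- for $\ell_{\rm CE}$, its components are proportional to $\exp(-W_k)$.

**Definition 3 (Normalized linear ensemble method)** *Let $w$ assign a vector $w_j(z)=(w_j(k,z))_{1\leqslant k\leqslant Q}\in\mathbb R_+^Q$ to each output $z$ of each classifier $j$. The corresponding normalized LEM is*
$$g_w(z_1,\dots,z_N)=\Lambda\Big(\sum_{j=1}^Nw_j(z_j)\Big).$$

Set $\langle A,w\rangle=\sum_{j,k,z}A_j(k,z)w_j(k,z)$. Given a finite *grid* $V\subset U_Q$, the weights are obtained from the following problem.

**Problem 1**
$$\min_{w\geqslant0}\ \langle A,w\rangle\qquad s.t.\quad\forall v\in V,\quad\sum_{j=1}^N\varphi_j(v)\geqslant H(v),$$
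*where $\varphi_j(v)=\min_{z\in\mathcal Z_j}v^Tw_j(z)$.*

With one auxiliary variable for each $\varphi_j(v)$, this is a linear programming (LP) problem. Let $H_V(p)$ be the largest value of $\mathbb EH(v)$ over the random points $v$ of $V\cup\{e_1,\dots,e_Q\}$ with mean $p$.

**Proposition 1** *For each of the three losses:*

1. *The value of Problem 1 is at most $R^*$, and some optimal solution has at most $|V|$ nonzero blocks $w_j$.*
2. *If $H_V\geqslant\gamma H-\varepsilon$ on $U_Q$, with $\gamma>0$, then every feasible $w$ satisfies $R(g_{w/\gamma})\leqslant(\langle A,w\rangle+\varepsilon)/\gamma$.*

For an integer $t\geqslant2$, we use the following grid $V_t$. For $\ell_{\rm Err}$, it consists of the points $u_S$ with $2\leqslant|S|\leqslant t$. For $\ell_{\rm Quad}$, it consists of the points of $U_Q$, other than the vertices, whose components are multiples of $1/t$. In both cases $|V_t|\leqslant Q^t$, and the nonzero components of a grid point are at least $1/t$.

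### 2.3 Discussion

An LEM of [11], applied to the decisions of the classifiers, is a sum $\sum_jf_j(z_j)$ with values in $U_Q$. Its error probability is therefore the same for all couplings. By the extreme point argument of Proposition 6 in [11], the best such combiner reads one classifier.

Definition 3 lets the linear model leave the simplex and then maps it back. This can change everything. Take equiprobable categories and, for each pair of them, a dichotomizer that is right on that pair and answers at random elsewhere. No LEM has a recognition rate above $2/Q$ with randomized decisions. However, only the true category wins all its contests, so that $R^*=0$.

## 3 Number of classifiers and sample complexity

Throughout, asymptotic notation refers to $Q\to\infty$. Unless otherwise stated, the implied constants may depend on $\varepsilon$ or $t$.

### 3.1 Error probability and quadratic loss

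**Theorem 1 (Size versus guarantee)** *Let the loss be $\ell_{\rm Err}$ or $\ell_{\rm Quad}$, and let $t\geqslant2$ be an integer.*

1. *For every panel and every $n\geqslant Q^t$,*
$$R_n^*\leqslant\min\Big\{\frac t{t-1}R^*,\ R^*+\frac1t\Big\}.$$
*This bound is achieved by a normalized LEM.*
2. *For every $\eta\in(0,1]$ and $Q>t+1$, there is a panel of classifiers with outputs in $[\![1,Q]\!]$, each right with probability at least $1-\eta$ on every category, such that*
$$R^*\leqslant\eta\Big(1-\frac1t\Big),\qquad\text{whereas}\qquad R_n^*\geqslant\eta(1-o(1))\ \text{ if }\ n=o(Q^{t+1}).$$

Thus the worst-case ratio $R_n^*/R^*$ tends to $t/(t-1)$ throughout the range $Q^t\leqslant n=o(Q^{t+1})$. It is $2$ with quadratically many classifiers, $3/2$ with $Q^3$ classifiers, and so on.

**Corollary 1** *For these two losses and every fixed $\varepsilon\in(0,1)$,*
$$n(Q,\varepsilon)=\Theta\big(Q^{\lceil1/\varepsilon\rceil}\big).$$

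The number of outputs places a second limit on the exponent.

**Theorem 2 (Classifiers with few outputs)** *Let the loss be $\ell_{\rm Err}$ or $\ell_{\rm Quad}$, and let $L\geqslant2$ and $\varepsilon\in(0,1)$. Then, with an absolute constant $C$,*
$$\Omega\big(Q^{\min\{L,\lceil1/\varepsilon\rceil\}}\big)\leqslant n_L(Q,\varepsilon)\leqslant\min\big\{Q^{\lceil1/\varepsilon\rceil},\ C\varepsilon^{-4}Q^L\ln Q\big\}.$$

For dichotomizers, the size of the one-versus-one decomposition is therefore the right order at every fixed precision, up to a logarithm.

### 3.2 Exact optimality

**Theorem 3** *For $\ell_{\rm Err}$ and every $Q\geqslant2$,*
$$n(Q,0)=2^Q-Q-1.$$
*The upper bound is achieved by a normalized LEM. The lower bound holds for classifiers with at most $Q+1$ outputs.*

The upper bound is of the kind established in [7], and we do not claim it as new. For $Q=2$, it is the single-source theorem of that paper. Our contribution is that the bound is attained for every $Q$.

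### 3.3 Cross-entropy

For the cross-entropy, the minimax theorem identifies $R^*$ with the largest conditional entropy of $Y$ given $Z$ over the couplings. This is the entropy of $Y$ minus the *union information* of [3, 9]. Here, polynomially many classifiers are far from sufficient.

**Theorem 4** *For $\ell_{\rm CE}$ and $Q^2\leqslant n\leqslant e^Q$,*
$$\Big|\sup_A\,(R_n^*-R^*)-\ln\frac Q{\ln n}\Big|\leqslant3,$$
*where the supremum is over all $Q$-category panels. For every fixed $\varepsilon>0$, $n(Q,\varepsilon)=\exp(\Theta(Q))$.*

The two losses used in [11] to estimate the class posterior probabilities thus behave very differently when the dependence is unknown.

### 3.4 Sample complexity

We now suppose that each $A_j$ is known only through an $m$-sample, with empirical matrix $\hat A_j$. Let
$$\|w\|=\sum_{j,k}\max_zw_j(k,z),\qquad B=t^2|V_t|.$$

**Problem 2** *Minimize $\langle\hat A,w\rangle$ subject to $\|w\|\leqslant B$ and to the constraints of Problem 1 with $V=V_t$.*

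**Theorem 5** *Let the loss be $\ell_{\rm Err}$ or $\ell_{\rm Quad}$, and let the classifiers have at most $L$ outputs. Whatever the dependence between the $N$ samples, with probability at least $1-\delta$, every solution $\hat w$ of Problem 2 satisfies*
$$R(g_{\hat w})\leqslant\left(\sqrt{R^*}+2\sqrt{\frac{B\,(L+\ln(2NQ/\delta))}m}\right)^2+\frac1t .$$
*For $\ell_{\rm Err}$ and $t=Q$, the term $1/t$ can be omitted.*

Define the *sample complexity* as the least $m$ for which some procedure returns a combiner $\hat g$, of any form and size, with $\mathbb ER(\hat g)\leqslant R^*+\varepsilon$ for every panel of $N$ classifiers with at most $L$ outputs. We consider two sampling schemes: $N$ independent samples, or one common sample drawn from an arbitrary coupling.

**Theorem 6 (Sample complexity)** *Let the loss be $\ell_{\rm Err}$ or $\ell_{\rm Quad}$. Let $\varepsilon\in(0,1)$ be such that $1/\varepsilon$ is not an integer, and let $t=\lceil1/\varepsilon\rceil$. If $Q$ is large enough in terms of $\varepsilon$, $L\geqslant2t$ and $N\geqslant Q^{t+1}$, then under both schemes the sample complexity is*
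$$\Theta\big(Q^t(L+\ln N)\big),$$
*with constants depending only on $\varepsilon$.*

## 4 Implementation and its limits

With $V=V_t$, Problem 1 has $O(NLQ^t)$ variables and constraints, whereas a coupling can have $QL^N$ entries. For the first two losses, it yields $R^*$ and a combiner to within $1/t$, in time polynomial in $Q^t$ and in the size of the rational input. Under Gap-ETH (see [4]), the exponent must grow linearly with the inverse of the precision.

**Theorem 7** *Assume Gap-ETH, and let the loss be $\ell_{\rm Err}$ or $\ell_{\rm Quad}$. There is $c>0$ such that, for every small enough fixed $\varepsilon$, no algorithm computes $R^*$ to within $\varepsilon$ in time $O(Q^{c/\varepsilon})$. This holds even for panels of at most $Q^2$ dichotomizers.*

## 5 Conclusions and further research

Replacing the simplex constraint of the LEMs by a link gives combiners that approach the best guarantee under unknown dependence. For the error probability and the quadratic loss, the worst-case number of classifiers needed is polynomial in $Q$, with exponent exactly $\lceil1/\varepsilon\rceil$. For the cross-entropy, it is exponential.

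Theorem 2 leaves a logarithmic gap when $L<\lceil1/\varepsilon\rceil$, and Theorem 6 does not cover integer values of $1/\varepsilon$. Moreover, our lower bounds concern specially constructed panels. It would be useful to find conditions, satisfied by trained M-SVMs, under which far fewer classifiers suffice.

## A Proofs of the main results

### A.1 Proof of Proposition 1

**Lemma 1** *If $W\in\mathbb R^Q$ satisfies $p^TW\geqslant H(p)-\varepsilon$ for all $p\in U_Q$, then $\ell(k,\Lambda(W))\leqslant W_k+\varepsilon$ for all $k$.*

**Proof** Let $u=\Lambda(W)$ and let $S$ be its support. The function $k\mapsto\ell(k,u)-W_k$ attains its maximum at every point of $S$. For $\ell_{\rm Err}$, this is because $u_k=(\theta-W_k)_+$ for some $\theta$. For $\ell_{\rm Quad}$, it is because $2u_k=(\theta-W_k)_+$ and $\ell(k,u)=1-2u_k+\|u\|_2^2$. For $\ell_{\rm CE}$, the function is constant.

Take $p=u_S$ in the first case and $p=u$ in the others. Then $\sum_kp_k\ell(k,u)=H(p)$, so the maximum equals $H(p)-p^TW\leqslant\varepsilon$. ■

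**Lemma 2** *Let $J$ be a nonempty set of classifiers. For $i$ in a finite set, let $\mu_i\geqslant0$, let $v_i\in U_Q$, and let $\kappa_j(\cdot\mid i)$ be a distribution on $\mathcal Z_j$ for each $j\in J$. Suppose that*
$$\forall j\in J,\ \forall k,\ \forall z,\qquad\sum_i\mu_i\,v_i(k)\,\kappa_j(z\mid i)\leqslant A_j(k,z).\tag{1}$$
*Then every combiner depending only on $J$ has robust risk at least $\sum_i\mu_iH(v_i)$.*

**Proof** Define the measure
$$P_0(k,z_J)=\sum_i\mu_iv_i(k)\prod_{j\in J}\kappa_j(z_j\mid i).$$
The integral of the loss with respect to $P_0$ is at least $\sum_i\mu_iH(v_i)$. Since the loss is nonnegative, it suffices to complete $P_0$ to a coupling.

Let $A_j'(k,z)\geqslant0$ be the slack in (1). Its row sums $\rho_k$ do not depend on $j$. For each $k$ with $\rho_k>0$, add $\rho_k\prod_{j\in J}(A_j'(k,z_j)/\rho_k)$ to $P_0(k,z_J)$. Finally, generate the outputs outside $J$ independently given $Y$. ■

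We now prove the proposition. Problem 1 is feasible and bounded below. Its dual maximizes $\sum_{v\in V}\mu_vH(v)$ over nonnegative $\mu_v$ and $\mu_{vjz}$ such that
$$\sum_z\mu_{vjz}=\mu_v,\qquad\sum_v\mu_{vjz}v_k\leqslant A_j(k,z).$$
By Lemma 2, the common value is at most $R^*$.

Fix an optimal $w$ and optimize again over the weights $(x_jw_j)_j$, with $x\in\mathbb R_+^N$. This is an LP problem in $x$ with $|V|$ constraints besides nonnegativity. A basic optimal solution has at most $|V|$ nonzero components. This proves the first assertion.

Let $w$ be feasible and let $W(z)=\sum_jw_j(z_j)$. We have $v^TW(z)\geqslant H(v)$ on $V$. The same holds at the vertices, where $H$ vanishes. Averaging gives $p^TW(z)\geqslant H_V(p)\geqslant\gamma H(p)-\varepsilon$ for all $p$. By Lemma 1,
$$\ell(k,g_{w/\gamma}(z))\leqslant(W_k(z)+\varepsilon)/\gamma .$$
The second assertion follows, since $\mathbb EW_Y(Z)=\langle A,w\rangle$ under every coupling. ■

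### A.2 Proofs of Theorem 1 and Corollary 1

**Lemma 3** *For $\ell_{\rm Err}$ and $\ell_{\rm Quad}$, we have $H_{V_t}\geqslant(1-1/t)H\geqslant H-1/t$. For $\ell_{\rm Err}$, we also have $H_{V_Q}\geqslant H$.*

**Proof** For $\ell_{\rm Quad}$, let $v$ be the empirical distribution of $t$ independent draws from $p$. Then $\mathbb E\|v\|_2^2=\|p\|_2^2+(1-\|p\|_2^2)/t$, so $\mathbb EH(v)=(1-1/t)H(p)$.

For $\ell_{\rm Err}$, let $S_\theta=\{k:p_k>\theta\}$ for $0\leqslant\theta<\max_kp_k$. Then
$$p=\int|S_\theta|\,u_{S_\theta}\,d\theta,\qquad\int|S_\theta|\,H(u_{S_\theta})\,d\theta=\int(|S_\theta|-1)\,d\theta=H(p).$$
This proves the claim about $V_Q$. If $|S|>t$, then $u_S$ is the average of the points $u_T$ with $T\subset S$ and $|T|=t$. These satisfy $H(u_T)=1-1/t\geqslant(1-1/t)H(u_S)$, which proves the claim about $V_t$. ■

Proposition 1 and Lemma 3 give the first part of Theorem 1.

For the lower bounds, let $2\leqslant s<Q$ and $\eta\in(0,1]$. The *exclusion panel* has equiprobable categories and one classifier for each set $T$ of $s$ categories. Fix a cyclic permutation $c_T$ of $T$. With probability $1-\eta$, classifier $T$ outputs $Y$. Otherwise, it outputs $c_T(x)$, where $x$ is uniform on $T\setminus\{Y\}$. If $\eta=1$, it has only $s$ possible outputs.

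**Lemma 4** *For each of the three losses, every $n\geqslant1$ and every $r\in[\![1,Q]\!]$, the exclusion panel satisfies*
$$R^*\leqslant\eta\,h_{s-1},\qquad R_n^*\geqslant\eta\big(1-n(r/Q)^s\big)h_r .$$

**Proof** Let $C(z)$ be the set of categories $k$ such that $A_T(k,z_T)>0$ for all $T$. Under every coupling, $Y\in C(Z)$ almost surely. An output $z_T\in T$ rules out $c_T^{-1}(z_T)$, and an output $z_T\notin T$ rules out every category but $z_T$. Hence $C(z)$ contains no set $T$, that is, $|C(z)|\leqslant s-1$.

Given $Y=k$, fix a set $T$ not containing $k$. Its classifier identifies $k$ with probability $1-\eta$. So $|C(Z)|=1$ with probability at least $1-\eta$. The combiner $u_{C(z)}$, defined arbitrarily when $C(z)$ is empty, incurs the loss $h_{|C(Z)|}$. This gives the first inequality.

Now let $J$ be a nonempty family of at most $n$ classifiers. We apply Lemma 2 with, as indices, the sets $S$ of size $r$ that contain no member of $J$. Take $\mu_S=\eta/\binom Qr$ and $v_S=u_S$. Let $\kappa_T(\cdot\mid S)$ be the law of $c_T(x)$, with $x$ uniform on $T\setminus S$.

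To check (1), fix $T\in J$ and $k$, and enlarge the sum to all sets $S$ of size $r$ that do not contain $T$. The enlarged sum vanishes at $z=c_T(k)$ if $k\in T$. By symmetry, it takes the same value at all $z=c_T(x)$ with $x\in T\setminus\{k\}$. Its total over $z$ is at most $\eta/Q$. Each of these values is therefore at most $\eta/(Q\,|T\setminus\{k\}|)\leqslant A_T(k,z)$.

A uniform set of size $r$ contains a given $T$ with probability $\binom rs/\binom Qs\leqslant(r/Q)^s$. Hence $\sum_S\mu_S\geqslant\eta(1-n(r/Q)^s)$, which gives the second inequality. ■

For the second part of Theorem 1, take $s=t+1$. For every fixed $r$, the lower limit of $R_n^*$ is at least $\eta(1-1/r)$, and $r$ is arbitrary.

For Corollary 1, let $t=\lceil1/\varepsilon\rceil$. Theorem 1 gives $n(Q,\varepsilon)\leqslant Q^t$. Conversely, let $2\leqslant s\leqslant t$ and set
$$\xi=\frac1{s-1}-\varepsilon>0,\qquad r=\lceil3/\xi\rceil.\tag{2}$$
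With $\eta=1$ and $Q$ large, Lemma 4 gives $R^*+\varepsilon\leqslant1-\xi$. It also gives $R_n^*\geqslant1-2\xi/3$ whenever $n\leqslant(\xi/3)(Q/r)^s$. Thus
$$n_s(Q,\varepsilon)>(\xi/3)(Q/r)^s.\tag{3}$$
Taking $s=t$ concludes the proof. ■

### A.3 Proof of Theorem 2

The lower bound is (3) with $s=\min\{L,\lceil1/\varepsilon\rceil\}$. Only the upper bound $C\varepsilon^{-4}Q^L\ln Q$ remains.

Let $t=\lceil2/\varepsilon\rceil$ and $\zeta=\varepsilon/5$. Let $w$ solve Problem 1 with $V_t$, and let $c_j$ be the contribution of block $j$ to the objective. Then $\sum_jc_j\leqslant R^*\leqslant1$. Write $\varphi=\sum_j\varphi_j$, which is positive on $V_t$. With the convention $0/0=0$, define
$$\chi_j(T)=\min_z\max_{k\in T}w_j(k,z),\qquad\sigma_j=c_j+t\sum_{1\leqslant|T|\leqslant L}\frac{\chi_j(T)}{\sum_i\chi_i(T)}.$$
Then $\sigma=\sum_j\sigma_j\leqslant1+tQ^L$.

We claim that $\varphi_j(v)\leqslant\sigma_j\varphi(v)$ for all $j$ and all $v\in V_t$. For each $z\in\mathcal Z_j$, choose a category that maximizes $w_j(\cdot,z)$ on the support of $v$. These categories form a set $T$ with $|T|\leqslant L$ and $\varphi_j(v)\leqslant\chi_j(T)$. Since $v_k\geqslant1/t$ on $T$, we also have $\varphi_i(v)\geqslant\chi_i(T)/t$ for every $i$. The claim follows.

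Draw $n$ indices independently, with probabilities $\sigma_j/\sigma$. Starting from $\tilde w=0$, let each draw of $j$ add $\sigma w_j/(n\sigma_j)$ to the block $\tilde w_j$. For a random index $j$, the variable $\varphi_j(v)/(\sigma_j\varphi(v))$ lies in $[0,1]$ and has mean $1/\sigma$. The variable $c_j/\sigma_j$ lies in $[0,1]$ and has mean at most $1/\sigma$. By Bernstein's inequality, each of the inequalities
$$\sum_j\min_zv^T\tilde w_j(z)\geqslant(1-\zeta)\varphi(v)\quad(v\in V_t),\qquad\langle A,\tilde w\rangle\leqslant R^*+\zeta$$
fails with probability at most $\exp(-\zeta^2n/(3\sigma))$. With positive probability, they all hold for
$$n=\big\lceil3\sigma\zeta^{-2}\ln(Q^t+2)\big\rceil\leqslant C\varepsilon^{-4}Q^L\ln Q .$$
Then $\tilde w/(1-\zeta)$ is feasible, and its objective is at most $(R^*+\zeta)/(1-\zeta)\leqslant R^*+\varepsilon/2$. Proposition 1 and Lemma 3 conclude the proof. ■

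### A.4 Proof of Theorem 3

The upper bound follows from Proposition 1 and Lemma 3, since $|V_Q|=2^Q-Q-1$. For $Q=2$, one perfect classifier on equiprobable categories gives the lower bound. We assume from now on that $Q\geqslant3$.

Let $\mathcal S$ be the family of nonempty sets of categories. A vector $a\in\mathbb R^Q$ defines an *additive* function $a(S)=\sum_{k\in S}a_k$ on $\mathcal S$. For a finite set $D\subset\mathbb R^Q$, let $\psi_D(S)=\max_{a\in D}a(S)$. The *cell* of $a\in D$ is $\{S:a(S)=\psi_D(S)\}$. We call $D$ *rigid* if every function on $\mathcal S$ that agrees on each cell with some additive function is the sum of a multiple of $\psi_D$ and an additive function.

**Lemma 5** *Let $D_1,\dots,D_n$ be rigid, with $n\geqslant2$, and write $\psi_j=\psi_{D_j}$. Suppose that the $\psi_j$ are linearly independent modulo the additive functions, and that*
$$\forall S\in\mathcal S,\qquad b(S)+\sum_j\alpha_j\psi_j(S)=1\tag{4}$$
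*for some $b\in\mathbb R^Q$ and $\alpha_j>0$. Then there is a panel with output sets $D_1,\dots,D_n$ such that $R_{n-1}^*>R^*$.*

**Proof** Let $\mu_S=1/(Q2^{Q-1})$ for all $S\in\mathcal S$, so that $\sum_S|S|\mu_S=1$. Define $\mu_j(S,a)$ by sharing $\mu_S$ equally among the vectors $a\in D_j$ whose cell contains $S$. The panel is
$$A_j(k,a)=\sum_{S\ni k}\mu_j(S,a).$$

For $z\in\prod_jD_j$, let $F(z)=b+\sum_j\alpha_jz_j\in\mathbb R^Q$. By (4), the components of $F(z)$ sum to at most $1$ on every set. So their positive parts sum to at most $1$, and some $g(z)\in U_Q$ dominates $F(z)$ componentwise. Under every coupling,
$$\mathbb Eg_Y(Z)\geqslant\mathbb EF_Y(Z)=\sum_S\mu_S\Big(b(S)+\sum_j\alpha_j\psi_j(S)\Big)=\sum_S\mu_S .$$
Hence $R^*\leqslant1-\sum_S\mu_S$.

Now discard classifier $i$. By linear independence, there is $d\in\mathbb R^{\mathcal S}$ orthogonal to the additive functions and to the $\psi_j$ with $j\ne i$, such that $\sum_Sd_S\psi_i(S)=-1$. By (4), $\sum_Sd_S=-\alpha_i$.

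Fix $j\neq i$. For $a\in D_j$, let $\mathcal F_a$ be the space of functions that agree with an additive function on the cell of $a$. Its orthogonal complement consists of the vectors supported on that cell and orthogonal to the additive functions. By rigidity,
$$d\in\Big(\bigcap_a\mathcal F_a\Big)^\perp=\sum_a\mathcal F_a^\perp .$$
Write accordingly $d=\sum_ad_j(\cdot,a)$. For small $x>0$, the array $\mu_j+xd_j$ is nonnegative, since $\mu_j(\cdot,a)$ is positive on the cell of $a$. It yields the same matrix $A_j$, and its sum over $a$ is $\mu'=\mu+xd$.

Choose one $x$ that works for all $j\ne i$ and keeps $\mu'$ positive. Apply Lemma 2 with the weights $|S|\mu_S'$, the points $u_S$ and the kernels $(\mu_j+xd_j)(S,\cdot)/\mu_S'$. Every combiner that ignores classifier $i$ has robust risk at least
$$\sum_S\mu_S'(|S|-1)=1-\sum_S\mu_S+x\alpha_i>R^*.\qquad■$$

*The case $Q\geqslant4$.* For each set $T$ with $|T|\geqslant2$, let $D_T=\{e_1,\dots,e_Q,a_T\}$, where $a_T$ equals $1/(|T|-1)$ on $T$ and $-1/(|T|-1)$ elsewhere. Then
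$$a_T(S)=\frac{|T|-|S\triangle T|}{|T|-1},\qquad\psi_T(S)=1+\frac{\mathbf 1\{S=T\}}{|T|-1}.$$
With $K=\sum_T(|T|-1)^2>1$, we obtain
$$\sum_T(|T|-1)^2\psi_T(S)-|S|=K-1,$$
which gives (4). Hence the span of the $\psi_T$ and the additive functions contains the constants, and therefore the indicator of each $T$. It is thus the whole of $\mathbb R^{\mathcal S}$. Counting dimensions shows that the $2^Q-Q-1$ functions $\psi_T$ are independent modulo the additive functions.

It remains to prove rigidity. The cell of $e_k$ is $\{S:k\in S,\ S\ne T\}$, and that of $a_T$ is $\{S:|S\triangle T|\leqslant1\}$. Let $f$ agree with an additive function on each cell, say with $\lambda_k$ on the cell of $e_k$.

For $k\ne l$, the function $\lambda_k-\lambda_l$ vanishes on the sets containing $k$ and $l$, except possibly on $T$. These sets are the vertices of a cube of dimension $Q-2\geqslant2$, in which each vertex is an affine combination of three others. So there is no exception, and $\lambda_k-\lambda_l=c_{kl}(e_k-e_l)$ for some scalar $c_{kl}$. Summing these relations around triples shows that all the $c_{kl}$ have a common value $c$. Thus $\lambda_k=\lambda+ce_k$ for one vector $\lambda$.

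The function $f-c\psi_T-\lambda$ now vanishes outside $T$, and it agrees with an additive function $a$ on the cell of $a_T$. For $k\in T$, the equality $a(T\setminus\{k\})=0$ gives $a_k=a(T)$. Summing over $k\in T$ gives $a(T)=|T|\,a(T)$, so $a(T)=0$. Hence $f=c\psi_T+\lambda$.

*The case $Q=3$.* For $\{k,l,q\}=\{1,2,3\}$, let $D_k=\{\pm(e_k-e_l-e_q)\}$. Let $D_4=\{-e_1,-e_2,-e_3\}$. The functions $\psi_1-|S|$, $\psi_2-|S|$, $\psi_3-|S|$ and $\psi_4$ vanish on singletons. On $(\{1,2\},\{1,3\},\{2,3\},\{1,2,3\})$, their values are
$$(-2,-2,0,-2),\quad(-2,0,-2,-2),\quad(0,-2,-2,-2),\quad(0,0,0,-1).$$
This gives linear independence and the identity $\psi_1+\psi_2+\psi_3+2\psi_4+|S|=4$.

The two cells of $D_k$ share $\{k,l\}$ and $\{k,q\}$. Two additive functions that agree there differ by a multiple of $e_k-e_l-e_q$, so $D_k$ is rigid. In $D_4$, the cells of $-e_k$ and $-e_l$ share $\{q\}$ and $\{1,2,3\}$. The corresponding difference is a multiple of $e_k-e_l$, and summing around the triple proves rigidity as above.

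In both cases, Lemma 5 applies with $n=2^Q-Q-1$. ■

### A.5 Proof of Theorem 4

Let $v$ be the empirical distribution of $b$ draws from a distribution $q$ with $d$ atoms. Two applications of Jensen's inequality give the classical bound
$$H(q)-\mathbb EH(v)=\mathbb E\,D_{\rm KL}(v\,\|\,q)\leqslant\ln\mathbb E\sum_{k:q_k>0}\frac{v_k^2}{q_k}=\ln\Big(1+\frac{d-1}b\Big).\tag{5}$$

*Upper bound.* Let $b=1+\lfloor\frac14\log_2n\rfloor$, so that $b\geqslant\frac13\ln n$. Split the categories into $\lceil Q/b\rceil\leqslant4Q/\ln n$ groups of size at most $b$. Let $V$ consist of the distributions supported on one group whose components are multiples of $1/b$. Then
$$|V|\leqslant Q\binom{2b-1}b\leqslant Q\,4^{b-1}\leqslant n.$$
Given $p$, draw a group according to $p$. Then take the empirical distribution of $b$ draws from $p$ conditioned on that group. The result has mean $p$. The first step lowers the expected entropy by at most $\ln\lceil Q/b\rceil$, and by (5) the second lowers it by at most $\ln2$. Proposition 1 yields $R_n^*-R^*\leqslant\ln(8Q/\ln n)$.

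*Lower bound.* The claim is trivial unless $Q>e^3\ln n$. In that case, apply Lemma 4 with $\eta=1$, $s=\lceil2\ln n\rceil<Q$ and $r=\lfloor Q/e\rfloor\geqslant Q/4$. Since $n(r/Q)^s\leqslant1/n$,
$$R_n^*-R^*\geqslant\Big(1-\frac1n\Big)\ln r-\ln(2\ln n)\geqslant\ln\frac Q{\ln n}-\ln8-\frac{\ln Q}{Q^2}\geqslant\ln\frac Q{\ln n}-3 .$$

This bound and the monotonicity of $R_n^*$ give $\ln n(Q,\varepsilon)\geqslant e^{-3-\varepsilon}Q$ for large $Q$. Conversely, use a single group and $b=\lceil Q/\varepsilon\rceil$ draws. Then (5) and Proposition 1 give $n(Q,\varepsilon)\leqslant2^{Q+b}$. ■

### A.6 Proof of Theorem 5

We first show that Problem 1 with $V_t$ has an optimal solution $w^*$ with $\|w^*\|\leqslant B$. Given an optimal $w$, choose $y_{jv}\in[0,\varphi_j(v)]$ with $\sum_jy_{jv}=H(v)\leqslant1$. Set
$$\theta_{jk}=t\sum_{v\in V_t:\,v_k>0}y_{jv},\qquad w_j^*(k,z)=\min\{w_j(k,z),\theta_{jk}\}.$$
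If a component $k$ in the support of $v$ is truncated, then $v^Tw_j^*(z)\geqslant\theta_{jk}/t\geqslant y_{jv}$. Otherwise, $v^Tw_j^*(z)=v^Tw_j(z)\geqslant y_{jv}$. So $w^*$ is feasible, hence optimal. Each support has at most $t$ elements, so $\|w^*\|\leqslant\sum_{j,k}\theta_{jk}\leqslant t^2|V_t|$.

Okamoto's inequality [15] states that the frequency $\hat p$ of an event of probability $p$ in an $m$-sample satisfies $P(|\sqrt{\hat p}-\sqrt p|>\tau)\leqslant2e^{-m\tau^2}$. Take $m\tau^2=L+\ln(2NQ/\delta)$. By a union bound, with probability at least $1-\delta$,
$$\forall j,\ \forall k,\ \forall E\subseteq\mathcal Z_j,\qquad\Big|\sqrt{\hat A_j(k,E)}-\sqrt{A_j(k,E)}\Big|\leqslant\tau .$$
For every $w\geqslant0$,
$$\langle A,w\rangle=\sum_{j,k}\int_0^{\max_zw_j(k,z)}A_j\big(k,\{z:w_j(k,z)>\theta\}\big)\,d\theta,$$
and likewise for $\hat A$. This is an integral with respect to a measure of total mass $\|w\|$. The triangle inequality in $L^2$ of that measure gives
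$$\Big|\sqrt{\langle\hat A,w\rangle}-\sqrt{\langle A,w\rangle}\Big|\leqslant\tau\sqrt{\|w\|}.$$
Apply this to $\hat w$ and $w^*$, and use $\langle\hat A,\hat w\rangle\leqslant\langle\hat A,w^*\rangle$. We obtain $\sqrt{\langle A,\hat w\rangle}\leqslant\sqrt{R^*}+2\tau\sqrt B$. Proposition 1 and Lemma 3 conclude the proof. ■

### A.7 Proof of Theorem 6

*Upper bound.* Since $1/\varepsilon$ is not an integer, $\varepsilon-1/t>0$. Apply Theorem 5 with $\delta=(\varepsilon-1/t)/4$. The bound follows because $R^*\leqslant1$, the loss is at most $2$, $B\leqslant t^2Q^t$ and $Q\leqslant N$.

*Lower bound.* Define $\xi$ and $r$ by (2) with $s=t$. Then $r\geqslant t$. Set $D=\binom rt$ and $\beta=D/\binom Qt$.

We construct two random panels, each with a distinguished coupling. Draw a uniform set $S$ of $r$ categories, then $Y$ uniformly in $S$. To each set $T$ of $t$ categories, attach a group of classifiers and a hidden parameter $\theta_T$. The parameters are independent. Given $S$, $Y$ and the parameters, all outputs are independent.

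If $T\not\subseteq S$, each classifier of the group outputs a uniform element of $T\setminus S$. The event $T\subseteq S$ has probability $\beta$, and on it the two constructions differ.

1. The group has one classifier. Let $K=\lfloor L/t\rfloor-1$, so that $K\geqslant L/(3t)$. Identify $T$ with $\mathbb Z_t$, and let $\theta_T$ be uniform on $\mathbb Z_t^K$. The output is the pair $(i,x+\theta_{T,i})$, where $i$ is uniform on $[\![1,K]\!]$ and, independently, $x$ is uniform on $T\setminus\{Y\}$. There are $t+Kt\leqslant L$ possible outputs.
2. The group has $K=\lfloor N/\binom Qt\rfloor$ classifiers, so that $K\geqslant N^{1/(t+1)}\geqslant Q$. The parameter $\theta_T$ is uniform on $[\![1,K]\!]$. Classifier $\theta_T$ outputs a uniform element of $T\setminus\{Y\}$, and the others output uniform elements of $T$.

Constant classifiers bring the total to $N$. Someone who knows $\theta_T$ can read, from the output of one classifier, an element of $T$ that is almost surely different from $Y$. This holds under every coupling. As in Lemma 4, we get $R^*\leqslant1-1/(t-1)$, that is, $R^*+\varepsilon\leqslant1-\xi$.

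Draw the parameters, then the training data and a test point from the distinguished coupling. Depending on the sampling scheme, the training pairs $(S_i,Y_i)$ are common to all classifiers or drawn separately for each. The average robust risk of the learned combiner is at least its expected test loss.

Condition on all the training pairs and on the test pair $(S,Y)$, but not on the parameters. Let $O_T$ denote the training and test outputs of group $T$. The $O_T$ are independent. If $T\not\subseteq S$, the law of $O_T$ does not depend on $Y$.

Suppose that for $T\subseteq S$, this law is within total variation distance $d_T$ of a reference law that does not depend on $Y$, where $d_T$ depends only on the training pairs. Under the reference laws, the prediction is independent of $Y$ given $S$, so its expected loss is at least $h_r$. The loss lies in $[0,2]$, and $S$ contains $D$ sets $T$. Therefore
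$$\mathbb ER(\hat g)\geqslant1-\frac\xi3-2D\max_T\mathbb Ed_T .\tag{6}$$
The procedure thus fails on some panel as soon as $\max_T\mathbb Ed_T\leqslant\xi/(6D)$.

In the first construction, let $M$ be the number of training points of the classifier with $T\subseteq S_i$. The reference law replaces the test output by an independent uniform pair. With probability at least $1-M/K$, the test index $i$ has not been used in training. In that case $\theta_{T,i}$ is still uniform, and so is the second component of the output. Hence we can take $d_T=M/K$, with mean $m\beta/K$. By (6), success requires
$$m>\frac{\xi K}{6D\beta}=\Omega(Q^tL).$$

In the second construction, the reference law lets all $K$ classifiers output uniform elements of $T$ whenever the underlying set contains $T$. Let $M_c$ count such training points for classifier $c$. The likelihood ratio is $K^{-1}\sum_c\rho_c$, where $\rho_c$ is the likelihood ratio when $\theta_T=c$. Under the reference law, the $\rho_c$ are independent, with mean $1$ and second moment at most $(t/(t-1))^{M_c+1}\leqslant2^{M_c+1}$. By the Cauchy–Schwarz inequality, we can take
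$$d_T=\frac1{2K}\Big(\sum_c2^{M_c+1}\Big)^{1/2}.$$
Since $\mathbb E2^{M_c}=(1+\beta)^m$, we get $\mathbb Ed_T\leqslant(e^{m\beta}/K)^{1/2}$. If $m\beta\leqslant\frac12\ln K$, this is at most $Q^{-1/4}$, which is below $\xi/(6D)$ for large $Q$. So success requires
$$m>\frac{\ln K}{2\beta}=\Omega(Q^t\ln N).$$
The two bounds together prove the theorem. ■

### A.8 Proof of Theorem 7

We use the following theorem of [4]. Under Gap-ETH, there is $c_0>0$ such that, for all large enough integers $q\geqslant r$, no algorithm running in time $O_{q,r}(\nu^{c_0r})$ distinguishes the graphs on $\nu$ vertices with clique number at least $q$ from those with clique number less than $r$.

Let $G$ be a graph on $[\![1,\nu]\!]$, with $\nu\geqslant3$ and clique number $\omega$. Choose a prime $P\in(\nu,2\nu]$. The categories are the elements of $\mathbb Z_P^3$, taken equiprobable, so that $Q\leqslant8\nu^3$. Let $a_i=(i,i^2,i^3)$. By Newton's identities, a sum of three of these vectors determines the multiset of their indices. In particular, the differences $a_i-a_j$ with $i\neq j$ are distinct.

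Call two categories *adjacent* if their difference is $a_i-a_j$ for an edge $\{i,j\}$ of $G$. For each pair $T$ of distinct nonadjacent categories, the panel has a dichotomizer that outputs a uniform element of $T\setminus\{Y\}$. We show that
$$\frac1\omega\leqslant1-R^*\leqslant\frac2{\omega+1}.\tag{7}$$

The categories output by no dichotomizer form a clique that contains $Y$. For the first inequality, it is therefore enough to show that cliques of categories have at most $\omega$ elements. Translate such a clique so that it contains $0$. Two other elements $a_i-a_j$ and $a_k-a_l$ satisfy
$$a_i+a_l+a_y=a_j+a_k+a_x$$
for some edge $\{x,y\}$. Comparing multisets shows that either $i=k$ and $\{j,l\}$ is an edge, or $j=l$ and $\{i,k\}$ is an edge. Ordered pairs that agree two by two in one coordinate all agree in the same coordinate. The shared index and the remaining ones then form a clique of $G$ of the same size.

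For the second inequality, let $I$ be a maximum clique of $G$, and let $S_x=x+\{a_i:i\in I\}$ for $x\in\mathbb Z_P^3$. Each $S_x$ is a clique. Each category lies in $\omega$ of these sets, and two distinct categories lie together in at most one. Apply Lemma 2 with $\mu_x=\omega/((\omega+1)Q)$, $v_x=u_{S_x}$, and $\kappa_T(\cdot\mid x)$ uniform on $T\setminus S_x$.

For $k\notin T$, the left-hand side of (1) is at most
$$\frac{1+(\omega-1)/2}{(\omega+1)Q}=\frac1{2Q}.$$
For $k\in T$, it vanishes at $z=k$ and is at most $1/Q$ at the other output. So (1) holds and $R^*\geqslant(\omega-1)/(\omega+1)$, which proves (7).

Let $r=\lfloor1/(4\varepsilon)\rfloor$. By (7), $1-R^*>1/r$ if $\omega<r$, and $1-R^*<1/(2r)$ if $\omega\geqslant4r$. An approximation of $R^*$ to within $\varepsilon$ separates these cases. The reduction takes time polynomial in $\nu$, with a fixed exponent. For $c$ and $\varepsilon$ small enough, a running time $O(Q^{c/\varepsilon})$ would thus contradict the theorem of [4]. ■
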